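# Exact Identification in High-Frequency Event Studies without Separability or Relative Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and McCloskey (2024) show that a high-frequency event study identifies a convex average of marginal causal effects under three conditions: a separable outcome equation, a separable reduced form for the policy variable, and an infinite variance of the policy shock relative to the background noise. We identify a convex average exactly without these conditions. The outcome may be any Lipschitz function of the policy variable, with unobservables of any dimension. The policy rule has an additive shock and an unknown linear feedback from the outcome. In exchange, each announcement window is paired with a control window that has exchangeable background variables. If the noise is bounded, our estimand is the unique root of a monotone moment condition and can be estimated at the parametric rate at any positive variance ratio. Identification persists as a limit when the noise has all exponential moments. It can fail at every variance ratio if the tails are exponential or if control windows are not used.

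## 1 Introduction

High-frequency event studies measure the effect of a policy by relating the change in an outcome to the change in a policy variable over a short window around an announcement [e.g., Nakamura and Steinsson (2018)]. Other news arrives in that window too, and the two variables may react to each other. The regression coefficient therefore need not be causal.

Casini and McCloskey (2024), henceforth CM, give a formal justification for the method. Their Theorem 2 states that the coefficient converges to a convex average of marginal causal effects (MCEs) as the ratio of the variance of the policy shock to that of the background noise diverges. They call this limit relative exogeneity. They also assume that the outcome equation and the reduced form of the policy variable are additively separable.

Each condition has a cost. At a finite variance ratio a selection bias remains, which their bias-aware inference bounds but does not remove. Separability of the outcome equation excludes effects that vary with the unobserved state of the market. Separability of the reduced form generally fails when a nonlinear outcome equation is combined with reverse causality.

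This paper removes all three conditions. We use windows without an announcement, which CM use to calibrate their bias bounds. Our requirement is that the background variables of an announcement window and a matched control window be exchangeable.

The idea is simplest without feedback. The sum of the two policy variables does not change when the two backgrounds are swapped, so any function of the sum is a valid instrument for the difference between the windows. Such an instrument removes selection bias but may weight some MCEs negatively. We choose one that vanishes whenever noise alone could have produced the sum. When it does not vanish it has the sign of the unobserved shock, and so all weights are nonnegative.

With unknown feedback the sum is no longer invariant. We replace it by two observable sums, chosen so that the changes caused in them by the shock lie on either side of a quantity that is invariant. This gives our main result, Theorem 2: an observable moment condition has a unique root, and that root is exactly a convex average of MCEs. Neither the feedback coefficient nor the distribution of the shock has to be recovered.

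The estimator is asymptotically normal at a fixed variance ratio, with no bias term. For unbounded noise, we show that exponential tails mark the boundary between identification and its failure.

Two qualifications apply. Exchangeability is stronger than the comparability of variances across windows on which CM rely, although we prove that the policy sample alone cannot deliver the result. Also, our weights differ from the regression weights at a finite variance ratio. As with local average treatment effects, they may depend on unobservables.

Section 2 contains the identification results and relates them to earlier work. Section 3 treats estimation and inference. Section 4 bounds the bias under unbounded noise, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification at a Finite Variance Ratio

### 2.1 Paired Event Study Design

Let $j=1$ denote an announcement window and $j=0$ a control window, such as the same half hour on a nearby day. The outcome $Y_j$ and the policy variable $D_j$ solve

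$$
Y_j=\varphi(D_j,W_j),\qquad D_j=\alpha Y_j+v(W_j)+e_j,\qquad j=0,1. \tag{2.1}
$$

Here $e_j$ is the policy shock, and $W_j$ collects all other shocks and omitted factors. The measurable functions $\varphi$ and $v$ and the scalar $\alpha$ are unknown. Only $(Y_1,D_1,Y_0,D_0)$ is observed, and these variables have finite second moments.

The separable model of CM is the case $\varphi(d,W)=f(d)+u(W)$ and $\alpha=0$, with the second equation read as their reduced form. If $\alpha\neq0$ and $f$ is nonlinear, then $D_j$ is a nonlinear function of $e_j+v(W_j)+\alpha u(W_j)$. So (2.1) imposes neither of their separability conditions.

The potential outcome in the announcement window is $Y(d)=\varphi(d,W_1)$, and the MCE is its derivative $Y'(d)$. We write $(\cdot)_+$ and $(\cdot)_-$ for positive and negative parts, and $\|\cdot\|$ for the $L^2$ norm.

**Definition 1.** Let $\Omega$ be a random function with $\mathbb E\int|\Omega|<\infty$ and $\mathbb E\int\Omega=1$. Then $\theta(\Omega)=\mathbb E\int Y'(d)\Omega(d)\,\mathrm dd$ is a *weighted average of MCEs*, with *negative mass* $\mathbb E\int\Omega_-$. It is *convex* if the negative mass is zero.

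In a separable model $Y'$ is nonrandom and only $\mathbb E\,\Omega(d)$ matters, so this is the notion used by CM.

### 2.2 Identification Conditions

**Assumption 1.** (Stability) There are known constants $A\ge0$ and $L>0$ such that $|\alpha|\le A$, each $\varphi(\cdot,w)$ is $L$-Lipschitz, and $AL<1$.

This is the contraction condition under which (2.1) has a unique solution. We put $\gamma=(1-AL)^2$.

**Assumption 2.** (Exchangeable background) $(W_1,W_0,e_1,e_0)$ and $(W_0,W_1,e_1,e_0)$ have the same distribution.

Assumption 2 holds if $W_0$ and $W_1$ are i.i.d. and independent of $(e_0,e_1)$. It also holds if this is true conditionally on a state shared by the two windows, such as the level of volatility. The two shocks may have any distributions. Some results specialize to the following case, in which ordinary policy noise is part of $W_j$.

**Assumption 3.** (Announcement shock) $e_0=0$, the variables $W_0,W_1,e_1$ are independent, and $\mathbb P(e_1>0)>0$.

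The last requirement holds for every nondegenerate shock with mean zero, however small its variance.

To define the estimand, let $X_j^\pm=D_j\pm AY_j$. For $|b|\le L$ set

$$
S^+(b)=(1-Ab)X_1^++(1+Ab)X_0^-,\qquad S^-(b)=(1+Ab)X_1^-+(1-Ab)X_0^+ .
$$

Given a Lipschitz function $\psi$, let

$$
g_\psi(b)=\big(Y_1-Y_0-b(D_1-D_0)\big)\int_0^1\psi\big(sS^+(b)+(1-s)S^-(b)\big)\,\mathrm ds. \tag{2.2}
$$

This is a residual multiplied by an instrument. When $A=0$ the instrument is $\psi(D_1+D_0)$. Put $m_\psi(b)=\mathbb E\,g_\psi(b)$ and

$$
\beta_\psi=\sup\{b\in[-L,L]:m_\psi(b)\ge0\},\qquad \sup\emptyset=-L. \tag{2.3}
$$

**Assumption 4.** (Bounded noise and relevance)

(i) There are compact intervals $I^\pm$ with $X_0^\pm\in I^\pm$ almost surely.

(ii) Let $I_b=(1-Ab)I^++(1+Ab)I^-$. For each $|b|\le L$, there is positive probability that $S^+(b)$ or $S^-(b)$ lies outside $I_b$.

Both parts concern observables only. When $A=0$, part (i) asks only that the policy variable be bounded in control windows. CM assume bounded support in announcement windows, which we do not need.

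### 2.3 Identification Results

We first observe that separability is unnecessary even for the limit result of CM. The next statement uses the policy sample alone and places no restriction on how $D_1$ is generated. Let $\mu=\mathbb ED_1$, $\sigma_D^2=\mathrm{Var}(D_1)>0$ and $\beta_{\mathrm{ES}}=\mathrm{Cov}(Y_1,D_1)/\sigma_D^2$.

**Proposition 1.** *Let $\Omega_{\mathrm{ES}}(d)=\sigma_D^{-2}|D_1-\mu|\,\mathbf 1\{d\text{ lies between }\mu\text{ and }D_1\}$. Suppose that $Y(\cdot)$ is locally absolutely continuous, $\mathbb EY(\mu)^2<\infty$ and $\mathbb E\int|Y'|\Omega_{\mathrm{ES}}<\infty$. Then $\theta(\Omega_{\mathrm{ES}})$ is a convex average of MCEs, and*

$$
\beta_{\mathrm{ES}}=\theta(\Omega_{\mathrm{ES}})+\mathrm{Cov}(Y(\mu),D_1)/\sigma_D^2 .
$$

*The last term tends to zero whenever $\mathrm{Var}(Y(\mu))/\sigma_D^2\to0$.*

Under separability this is the decomposition in Theorems 1 and 2 of CM, up to their normalization. The extension is elementary: we expand $Y(\cdot)$ around the mean of $D_1$, where they expand it around the lower end of the support.

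The harder task is to eliminate the last term at a finite variance ratio. Let $(Y_*,D_*)$ solve (2.1) with background $W_1$ and shock $e_0$. It describes the announcement window had there been no announcement. Put

$$
x=D_1-D_*,\qquad y=Y_1-Y_*,\qquad t^\pm=(1\mp Ab)(x\pm Ay),\qquad T^\pm=S^\pm(b)-t^\pm .
$$

Thus $T^\pm$ is $S^\pm(b)$ with $(Y_*,D_*)$ in place of $(Y_1,D_1)$. Define also

$$
\lambda^\pm=\frac{(1\mp Ab)(A\pm\alpha)}{2A(1-\alpha b)},\qquad z=\frac{1-A^2b^2}{1-\alpha b}\,(e_1-e_0),
$$

with $\lambda^\pm=1/2$ if $A=0$, and

$$
\xi=\sum_\pm\lambda^\pm\int_0^1\psi\big(T^\pm+z+s(t^\pm-z)\big)\,\mathrm ds. \tag{2.4}
$$

**Theorem 1.** *Let Assumptions 1–2 hold and let $\psi$ be Lipschitz.*

*(i) For every $|b|\le L$,*

$$
m_\psi(b)=\mathbb E\Big[\xi\int_{D_*}^{D_1}\big(Y'(d)-b\big)\,\mathrm dd\Big].
$$

*Hence, if $\kappa_b=\mathbb E(\xi x)>0$, then $m_\psi(b)=\kappa_b(\theta(\Omega_b)-b)$, where*

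$$
\Omega_b(d)=\kappa_b^{-1}\,\xi\,\big(\mathbf 1\{d<D_1\}-\mathbf 1\{d<D_*\}\big) \tag{2.5}
$$

*has negative mass $N_b=\mathbb E(\xi x)_-/\kappa_b$.*

*(ii) If $\kappa_b>0$ at $b=\beta_\psi$, then $\beta_\psi$ is within $2LN_b$ of a convex average of MCEs.*

There is no selection term in Theorem 1, whatever the variance ratio and the feedback. It remains to make the weights nonnegative. Let $\psi_b(s)$ be $s$ minus the point of $I_b$ nearest to $s$. This function vanishes on $I_b$ and has slope one elsewhere. Write $g(b)=g_{\psi_b}(b)$ and $m(b)=\mathbb E\,g(b)$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Then $m$ is continuously differentiable with $m'<0$ on $[-L,L]$, and it has a unique root $\beta$ there. With $\Omega_\beta$ given by (2.5) for $\psi=\psi_\beta$,*

$$
\beta=\mathbb E\int Y'(d)\,\Omega_\beta(d)\,\mathrm dd,\qquad \Omega_\beta\ge0,\qquad \mathbb E\int\Omega_\beta(d)\,\mathrm dd=1 .
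$$

*Moreover, Assumption 4(ii) follows from Assumptions 1–3 and 4(i) when $I^\pm$ are the smallest intervals allowed. In that case the conclusion holds at every positive variance ratio.*

Taking $A=0$ covers every separable reduced form. With $I^\pm=[-c,c]$, the estimand is then

$$
\beta=\frac{\mathbb E[\psi(D_1+D_0)(Y_1-Y_0)]}{\mathbb E[\psi(D_1+D_0)(D_1-D_0)]},\qquad \psi(s)=\mathrm{sign}(s)(|s|-2c)_+, \tag{2.6}
$$

and $L$ need not be known.

Formula (2.6) agrees with the regression in the limit studied by CM. Suppose that $\sigma_D\to\infty$ while $c$, $\mu$, $\|D_0\|$, $\|Y_0\|$ and $\|Y_1\|/\sigma_D$ stay bounded. Then $\|\psi(D_1+D_0)-(D_1-\mu)\|$ is bounded, so the numerator is $\mathrm{Cov}(Y_1,D_1)+O(\sigma_D)$ and the denominator is $\sigma_D^2+O(\sigma_D)$. The ratio is therefore $\beta_{\mathrm{ES}}+O(1/\sigma_D)$, even if Assumption 2 fails.

We next drop boundedness. Let $\mathcal M$ be the smallest closed interval that almost surely contains $Y'(d)$ for almost every $d$.

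**Theorem 3.**

*(i) Let Assumptions 1–3 hold, and let $\mathbb E\exp(\tau X_0^\pm)<\infty$ for all $\tau>0$. Let $\beta_{\tau,M}$ be (2.3) for $\psi(s)=\min\{\exp(\tau s),M\}$. For every $\varepsilon>0$, if $\tau$ is large and $M$ is large given $\tau$, then $\beta_{\tau,M}$ is within $\varepsilon$ of a convex average of MCEs. In particular, the identified quantity $\limsup_{\tau\to\infty}\limsup_{M\to\infty}\beta_{\tau,M}$ belongs to $\mathcal M$.*

*(ii) Let $p$ be any density on $\mathbb R$ with finite variance and Lipschitz logarithm, and let $\sigma>0$. There are two models satisfying Assumptions 1–3 with $A=0$, $D_0\sim p$ and $\mathrm{Var}(e_1)=\sigma^2$ that give the same distribution of $(Y_1,D_1,Y_0,D_0)$, and such that $\mathcal M\subset(0,\infty)$ in one and $\mathcal M\subset(-\infty,0)$ in the other.*

Part (i) covers Gaussian noise. Part (ii) covers Laplace and logistic noise. For $A=0$, mean-zero shocks and log-concave noise the two cases are exhaustive. Indeed, a log-concave density whose logarithm is not Lipschitz has all exponential moments on at least one side, and changing the signs of both $D$ and $Y$ leaves $\mathcal M$ unchanged.

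Finally, the control windows cannot be dispensed with.

**Proposition 2.** *Fix any finite positive variance ratio.*

*(i) There are two models satisfying Assumptions 1–4 that give the same distribution of $(Y_1,D_1)$, such that all MCEs are strictly positive in one and strictly negative in the other.*

*(ii) There are two models satisfying the separability, independence, support and differentiability assumptions of CM that give the same distribution of $(Y_1,D_1)$, such that $\theta(\Omega_{\mathrm{ES}})$ is strictly positive in one and strictly negative in the other.*

### 2.4 Relation to the Literature

The use of control windows goes back to Rigobon (2003) and Rigobon and Sack (2004), who study linear models. With $A=0$, $\psi(s)=s$ and independent windows whose variables have mean zero, the root of $m_\psi$ is their estimand. It is the change in the covariance across windows divided by the change in the variance of the policy variable.

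Kolesár and Plagborg-Møller (2025) show that this approach is fragile. Its weights can be negative, and a nonparametric model of identification through heteroskedasticity has a large identified set. The negative weights also occur within (2.1). Let $\alpha=e_0=0$, let $v(W_j)=\pm1$ and $e_1=\pm1/2$ have independent fair signs, and let $Y(d)=\max\{-1,\min\{d,1\}\}$. All MCEs are nonnegative, but the Rigobon–Sack estimand equals $-1/2$. Theorem 2 shows that a different instrument solves the problem. This is consistent with the result of Kolesár and Plagborg-Møller, because we assume that the shock enters the policy rule additively.

Casini, McCloskey, Rolla and Pala (2025) treat the announcement indicator as an instrument that moves the volatility of the policy variable monotonically. Our treatment is the policy variable itself, which an announcement moves in either direction. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonseparable models from a binary instrument when both equations are monotone in a scalar unobservable. Wang and Miao (2024) identify an additive model from extreme quantiles of a light-tailed error. None of these results allows both unrestricted heterogeneity and shocks of either sign.

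The representation of estimands as averages of derivatives follows Yitzhaki (1996), Angrist, Graddy and Imbens (2000) and Rambachan and Shephard (2021). Nonnegativity of the weights is the criterion of Blandhol et al. (2022). Exchangeability as a source of identification appears in the panel data work of Honoré (1992) and Altonji and Matzkin (2005).

### 2.5 Robustness to Nonlinear Feedback

The sign of the effect can be recovered even if the feedback is nonlinear and varies with the background.

**Corollary 1.** *Replace the policy rule in (2.1) by $D_j=k(Y_j,W_j)+e_j$, where each $k(\cdot,w)$ has Lipschitz constant smaller than $A$. Let the rest of Assumption 1 and Assumptions 2 and 4 hold. Then $m(0)$ is a strictly positive multiple of a convex average of MCEs.*

We do not claim that the multiple is identified.

## 3 Properties of the Paired Estimator

Suppose that we observe $n$ i.i.d. pairs of windows and that the intervals $I^\pm$ are fixed. Let $g_i(b)$ be the value of $g(b)$ for pair $i$. Define $\widehat\beta$ by (2.3) with $n^{-1}\sum_ig_i(b)$ in place of $m_\psi(b)$. The sample moment is monotone, so $\widehat\beta$ can be found by bisection.

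In the manner of Anderson and Rubin (1949), let

$$
\mathcal C_n=\Big\{b\in[-L,L]:\ \Big|\sum_ig_i(b)\Big|\le q_{1-a/2}\Big(\sum_ig_i(b)^2\Big)^{1/2}\Big\},
$$

where $q_{1-a/2}$ is the standard normal quantile.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold.*

*(i) If the observables have finite fourth moments and $|\beta|<L$, then*

$$
\sqrt n\,(\widehat\beta-\beta)\xrightarrow{d}\mathcal N\big(0,\ \mathbb E\,g(\beta)^2/m'(\beta)^2\big).
$$

*(ii) Along any sequence of models with $\mathbb E\,g(\beta)^2>0$ and $\mathbb E|g(\beta)|^3/(\mathbb E\,g(\beta)^2)^{3/2}=o(\sqrt n)$, we have $\mathbb P(\beta\in\mathcal C_n)\to1-a$.*

Corollary 1 of CM needs $\sqrt n/\sigma_D\to0$ to guarantee that the regression estimator has no asymptotic bias. Theorem 4 needs no such condition.

The gain in precision from large shocks is retained. Take (2.6) with $Y_j=\beta D_j+u(W_j)$ and $u$ bounded, and write $\psi=\psi(D_1+D_0)$. Then $\psi\cdot(D_1-D_0)\ge\psi^2$, so the variance in (i) is at most a constant times $1/\mathbb E\psi^2=O(\sigma_D^{-2})$. When shocks are small, few pairs leave $I_b$, and the estimator is consistent but imprecise.

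## 4 Bias Bounds under Unbounded Noise

The instrument in (2.6) remains useful when the noise is unbounded, even if its tails are heavy. Let $\bar\sigma=\|D_1\|-\|D_0\|$ and $\eta(c)=\max_\pm\mathbb E(|X_0^\pm|-c)_+^2$. Both are observable.

**Proposition 3.** *Let Assumptions 1–2 hold and let $\psi(s)=\mathrm{sign}(s)(|s|-2c)_+$ with $c\ge0$. Suppose that $\bar\sigma>0$ and that $c$ and $\|X_0^\pm\|$ are at most $\gamma\bar\sigma/8$. Then $\beta_\psi$ is within*

$$
\frac{4L\,\eta(c)}{\gamma^2\bar\sigma^2}
$$

*of a convex average of MCEs.*

Take $c=\gamma\bar\sigma/8$ and hold the distribution of the control window fixed. If the noise has $r\ge2$ moments, then $\eta(c)\le c^{2-r}\max_\pm\mathbb E|X_0^\pm|^r$, so the bound is $O(\bar\sigma^{-r})$. If the noise is sub-Gaussian, the bound is exponentially small in $\bar\sigma^2$. By comparison, the selection bias of the regression is of order $\sigma_D^{-2}$ even in a linear Gaussian model.

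## 5 Conclusions

A high-frequency event study can identify a convex average of marginal causal effects without a dominant policy shock and without separability of the outcome equation or the reduced form. It suffices to have a stable linear feedback rule with an additive shock, exchangeable control windows, and bounded noise. The resulting estimator is asymptotically normal at the parametric rate. Boundedness can be relaxed to the existence of all exponential moments, at the price of taking a limit, but it cannot be relaxed to exponential tails.

## Appendix: Mathematical Proofs

The proofs rest on one lemma. "The swap" means the exchange of $W_0$ and $W_1$ with $(e_0,e_1)$ held fixed.

**Lemma A.1.** *Let Assumptions 1–2 hold and let $|b|\le L$.*

*(i) $x$ has the sign of $e_1-e_0$, and $|x|\ge|e_1-e_0|/2$.*

*(ii) $\lambda^\pm\ge0$, $\lambda^++\lambda^-=1$ and $z=\lambda^-t^++\lambda^+t^-$. Also*

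$$
t^+-z=2A\lambda^+(y-bx),\qquad z-t^-=2A\lambda^-(y-bx).
$$

*(iii) Every $t$ between $t^-$ and $t^+$ has the sign of $x$ and satisfies $|t|\ge\gamma|x|$.*

*(iv) The swap exchanges $(Y_*,D_*)$ with $(Y_0,D_0)$, exchanges $T^+$ with $T^-$, and fixes $z$. Hence $(T^+,z)$ and $(T^-,z)$ have the same distribution, and all these variables are in $L^2$.*

*Proof.* Subtracting the two policy rules that have background $W_1$ gives $x-\alpha y=e_1-e_0$. Since $|y|\le L|x|$ and $AL<1$, part (i) follows.

If $A=0$, then $\alpha=0$ and $t^\pm=z=x$, so (ii) holds. Let $A>0$. Nonnegativity of $\lambda^\pm$ follows from $|\alpha|\le A$ and $A|b|<1$. The numerators of $\lambda^\pm$ add up to $2A(1-\alpha b)$, so $\lambda^++\lambda^-=1$. Next,

$$
\lambda^-t^++\lambda^+t^-=\frac{(1-A^2b^2)\big[(A-\alpha)(x+Ay)+(A+\alpha)(x-Ay)\big]}{2A(1-\alpha b)}=\frac{(1-A^2b^2)(x-\alpha y)}{1-\alpha b}=z.
$$

The last two identities in (ii) now follow from $t^+-t^-=2A(y-bx)$.

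For (iii), note that $1\mp Ab\ge1-AL$, and that $x\pm Ay$ has the sign of $x$ and modulus at least $(1-AL)|x|$.

Finally, $(Y_*,D_*)$ and $(Y_0,D_0)$ are the values of the same solution map at $(W_1,e_0)$ and at $(W_0,e_0)$, while $z$ depends only on the shocks. This proves (iv). $\square$

By (ii) and (iii), every argument of $\psi$ in (2.4) has the form $T^\pm+t$, where $t$ has the sign of $x$ and $|t|\ge\gamma|x|$. We use this repeatedly.

### A.1 Proof of Proposition 1

We have $\Omega_{\mathrm{ES}}\ge0$ and $\int\Omega_{\mathrm{ES}}=(D_1-\mu)^2/\sigma_D^2$, which has mean one. Also

$$
\sigma_D^2\int Y'\Omega_{\mathrm{ES}}=(D_1-\mu)\big(Y_1-Y(\mu)\big).
$$

Taking expectations gives the decomposition. The last claim follows from the Cauchy–Schwarz inequality. $\square$

### A.2 Proof of Theorem 1

(i) Since $\int_{D_*}^{D_1}(Y'-b)=y-bx$, we must show that $m_\psi(b)=\mathbb E[\xi(y-bx)]$.

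Suppose $A=0$. Then $\xi=\psi(D_1+D_0)$, and $D_1+D_0=v(W_1)+v(W_0)+e_1+e_0$ is fixed by the swap. Hence $\mathbb E[\xi(Y_0-bD_0)]=\mathbb E[\xi(Y_*-bD_*)]$, which gives the claim.

Suppose $A>0$, and let $\Psi$ be an antiderivative of $\psi$. It grows at most quadratically, so the expectations below are finite. Since $S^+(b)-S^-(b)=2A(Y_1-Y_0-b(D_1-D_0))$,

$$
2A\,g_\psi(b)=\Psi(S^+(b))-\Psi(S^-(b)). \tag{A.1}
$$

Lemma A.1(iv) gives $\mathbb E\Psi(T^++z)=\mathbb E\Psi(T^-+z)$. Therefore

$$
2A\,m_\psi(b)=\mathbb E\big[\Psi(T^++t^+)-\Psi(T^++z)\big]+\mathbb E\big[\Psi(T^-+z)-\Psi(T^-+t^-)\big].
$$

The first difference equals $t^+-z$ times the integral with sign $+$ in (2.4). The second equals $z-t^-$ times the integral with sign $-$. By Lemma A.1(ii) their sum is $2A\xi(y-bx)$, as required.

The statements about $\Omega_b$ follow because $\int\Omega_b=\xi x/\kappa_b$ and $\Omega_b$ has the sign of $\xi x$ wherever it is nonzero.

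(ii) Let $b=\beta_\psi$. Let $\theta_1$ be the convex average with weight $(\Omega_b)_+/(1+N_b)$. If $N_b=0$, then $\theta(\Omega_b)=\theta_1$. Otherwise let $\theta_2$ be the convex average with weight $(\Omega_b)_-/N_b$, so that $\theta(\Omega_b)=\theta_1+N_b(\theta_1-\theta_2)$. Convex averages lie in $[-L,L]$, so $|\theta(\Omega_b)-\theta_1|\le2LN_b$ in both cases.

The function $m_\psi$ is continuous by dominated convergence. There are three cases.

- If $|b|<L$, then $m_\psi(b)=0$, so $b=\theta(\Omega_b)$.
- If $b=L$, then $m_\psi(b)\ge0$, so $\theta_1\le b\le\theta(\Omega_b)$.
- If $b=-L$, then $m_\psi(b)\le0$, so $\theta(\Omega_b)\le b\le\theta_1$.

In each case $|b-\theta_1|\le2LN_b$. $\square$

### A.3 Proof of Theorem 2

*Step 1: the weights are nonnegative.* By Assumption 4(i) and Lemma A.1(iv), $T^\pm\in I_b$ almost surely. The function $\psi_b$ is nondecreasing and vanishes on $I_b$. So $x\,\psi_b(T^\pm+t)\ge0$ whenever $t$ has the sign of $x$, and therefore $\xi x\ge0$. By Theorem 1,

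$$
m(b)=\mathbb E\big[\xi x\,(y/x-b)\,\mathbf 1\{x\ne0\}\big].
$$

Since $|y/x|\le L$, we obtain $m(-L)\ge0\ge m(L)$.

*Step 2: the moment is strictly decreasing.* Write $I^\pm=[l^\pm,u^\pm]$. Let $\Psi_b(s)=\mathrm{dist}(s,I_b)^2/2$, an antiderivative of $\psi_b$, and let $G^\pm(b)=\Psi_b(S^\pm(b))$. We claim that

$$
g'(b)\le-\tfrac12\big(G^+(b)+G^-(b)\big). \tag{A.2}
$$

Let $A>0$. We have $2G^+(b)=(K_1)_+^2+(K_2)_+^2$, where

$$
K_1=(1-Ab)(X_1^+-u^+)-(1+Ab)(u^--X_0^-),
$$

$$
K_2=(1-Ab)(l^+-X_1^+)-(1+Ab)(X_0^--l^-).
$$

Each has the form $K=(1-Ab)h-(1+Ab)\tilde h$, where $\tilde h\ge0$ and neither $h$ nor $\tilde h$ depends on $b$. On $\{K>0\}$ we have $h\ge K/2$. Hence

$$
\frac{\partial}{\partial b}\,\frac{K_+^2}{2}=-A(h+\tilde h)K_+\le-A\,\frac{K_+^2}{2}.
$$

Thus $\partial_bG^+\le-AG^+$. The same calculation with $1-Ab$ and $1+Ab$ interchanged gives $\partial_bG^-\ge AG^-$. Together with (A.1), this proves (A.2).

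Let $A=0$ and $S=D_1+D_0$. Then $g'(b)=-\psi_b(S)(D_1-D_0)$. If $\psi_b(S)>0$, then $\psi_b(S)=S-u^+-u^-\le D_1-D_0$. If $\psi_b(S)<0$, then likewise $\psi_b(S)\ge D_1-D_0$. So $g'(b)\le-\psi_b(S)^2$, which implies (A.2).

In both cases $g'$ is continuous in $b$ and is bounded, uniformly in $b$, by a constant times $1+\sum_j(D_j^2+Y_j^2)$. So $m$ is continuously differentiable, and $m'<0$ by (A.2) and Assumption 4(ii). By Step 1 it has a unique root $\beta\in[-L,L]$.

*Step 3: the total weight is positive.* At the root, $\mathbb EG^+(\beta)=\mathbb EG^-(\beta)$. This follows from (A.1) if $A>0$, and from $S^+=S^-$ if $A=0$. By Assumption 4(ii), both expectations are positive.

Choose a sign for which $\lambda^\pm>0$. The event $\{S^\pm(\beta)\notin I_\beta\}$ has positive probability. On it $t^\pm\neq0$, so $x\neq0$ and $x\,\psi_\beta(T^\pm+t^\pm)>0$. The integrands in (2.4), multiplied by $x$, are nonnegative and continuous in $s$. Hence $\xi x>0$ on this event, and $\kappa_\beta>0$. Theorem 1(i) now gives $\beta=\theta(\Omega_\beta)$ with $\Omega_\beta\ge0$.

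*Step 4: relevance under Assumption 3.* Let $I^\pm$ be minimal. On $\{e_1>0\}$, Lemma A.1(i) gives

$$
X_1^+=D_*+AY_*+(x+Ay)\ge D_*+AY_*+(1-AL)e_1/2 .
$$

The variable $D_*+AY_*$ is independent of $e_1$ and has essential supremum $u^+$. So $\mathbb P(X_1^+>u^++\varepsilon)>0$ for some $\varepsilon>0$. The variable $X_0^-$ is independent of $X_1^+$ and has essential supremum $u^-$. Therefore $\mathbb P(K_1>0)>0$ for every $|b|\le L$, which implies Assumption 4(ii). $\square$

### A.4 Proof of Theorem 3

(i) Here $\psi$ is positive, nondecreasing and Lipschitz, so $\xi>0$. Put $\Lambda(b)=\mathbb E\exp(\tau T^+)=\mathbb E\exp(\tau T^-)$. This is a product of two moment generating functions evaluated at positive arguments. It is finite, positive and continuous in $b$.

On $\{x<0\}$,

$$
\xi|x|\le|x|\exp(-\tau\gamma|x|)\sum_\pm\lambda^\pm\exp(\tau T^\pm),
$$

so $\mathbb E(\xi x)_-\le\Lambda(b)/(\tau\gamma)$.

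On $\{x>0\}=\{e_1>0\}$ we have $\xi x\ge\frac12e_1\sum_\pm\lambda^\pm\psi(T^\pm)$. Since $e_0=0$, the variables $T^\pm$ are functions of $(W_0,W_1)$ and are independent of $e_1$. So $\mathbb E(\xi x)_+\ge\frac12\,\mathbb E(e_1)_+\,\mathbb E\psi(T^+)$.

As $M\to\infty$, $\mathbb E\psi(T^+)$ increases to $\Lambda(b)$. The convergence is uniform on $[-L,L]$ by Dini's theorem. Thus, for $M$ large given $\tau$,

$$
\sup_{|b|\le L}\frac{\mathbb E(\xi x)_-}{\mathbb E(\xi x)_+}\le\frac{4}{\tau\gamma\,\mathbb E(e_1)_+}.
$$

For large $\tau$ it follows that $\kappa_b>0$ for all $b$ and that $\sup_bN_b$ is arbitrarily small. Theorem 1(ii) gives the first claim. The second follows because every convex average lies in the closed interval $\mathcal M$.

(ii) Let $W=(V,U)$, where $V\sim p$, $U$ has the standard logistic distribution function $F$, and the two are independent. Let $W_0,W_1$ be independent copies of $W$. Set $\alpha=e_0=0$ and $v(W)=V$, and let $e_1=\pm\sigma$ with equal probabilities, independently of $(W_0,W_1)$. Then

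$$
\pi(d)=\mathbb P(e_1=\sigma\mid D_1=d)=\frac{p(d-\sigma)}{p(d-\sigma)+p(d+\sigma)}.
$$

Since $\log p$ is Lipschitz, $\pi$ takes values in $[\delta,1-\delta]$ for some $\delta>0$.

For $|r|<1$, the function $F_r=F+rF(1-F)$ is a continuous and strictly increasing distribution function. Let $U_r=F_r^{-1}(F(U))$, which has distribution $F_r$. Comparing the odds of $F_r$ and $F$ gives

$$
U-U_r=\log\Big(1+\frac{r}{1-rF(U_r)}\Big).
$$

The argument of the logarithm lies between $1+r$ and $1/(1-r)$. So, for $\delta\le|r|\le1-\delta$, the difference $U-U_r$ has the sign of $r$ and modulus in $[\log(1+\delta),\log(1/\delta)]$.

Define

$$
\varphi(V,W)=U,\qquad \varphi(V+\sigma,W)=U_{\pi(V+\sigma)-1},\qquad \varphi(V-\sigma,W)=U_{\pi(V-\sigma)},
$$

and let $\varphi(\cdot,W)$ be affine on each side of $V$. All MCEs lie in $[\sigma^{-1}\log(1+\delta),\ \sigma^{-1}\log(1/\delta)]$.

Given $D_1=d$, the distribution function of $Y_1$ is

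$$
\pi(d)F_{\pi(d)-1}+(1-\pi(d))F_{\pi(d)}=F.
$$

Given $D_0$, the distribution function of $Y_0$ is also $F$. The two windows are independent and $F$ is symmetric. Replacing $\varphi$ by $-\varphi$ therefore leaves the distribution of the observables unchanged, and it reverses the sign of every MCE. $\square$

### A.5 Proof of Proposition 2

In both parts $A=\alpha=0$ and $D_1=V+e_1$, with $e_1$ independent of the background.

(i) Let $V=\pm1$ with equal probabilities, and let $\mathbb P(U\le u\mid V)=u+Vu(1-u)$ on $[0,1]$. Take independent copies of $W=(V,U)$ in the two windows, $e_0=0$ and $e_1\sim\mathcal N(0,\sigma^2)$. Set

$$
\varphi(d,W)=U+\tanh(d/\sigma^2)\,U(1-U).
$$

Assumptions 1–4 hold, and all MCEs are strictly positive almost surely.

Since $\mathbb E(V\mid D_1=d)=\tanh(d/\sigma^2)$, the outcome $Y_1$ is the conditional distribution function of $U$ given $D_1$, evaluated at $U$. So $Y_1$ is uniform on $[0,1]$ and independent of $D_1$. Replacing $\varphi$ by $1-\varphi$ gives the second model. The variance ratio $\sigma^2$ is arbitrary.

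(ii) Let $V$ have support $[-1,1]$ and a continuously differentiable distribution function $H$. Let $e_1$ be uniform on $[-s,s]$. Put

$$
f(d)=\tfrac12\big(H(d-s)+H(d+s)\big),\qquad Y_1=\pm\big(f(D_1)-H(V)\big).
$$

Given $D_1=d$, the variable $H(V)$ is uniform on $[H(d-s),H(d+s)]$, an interval with midpoint $f(d)$. Both signs therefore give the same distribution of $(Y_1,D_1)$.

The function $f$ is continuously differentiable, nondecreasing, and nonconstant on the bounded support of $D_1$. Hence $\theta(\Omega_{\mathrm{ES}})=\pm\mathrm{Cov}(f(D_1),D_1)/\sigma_D^2\neq0$. Varying $s$ gives any variance ratio. $\square$

### A.6 Proof of Corollary 1

Write $k(Y_1,W_1)-k(Y_*,W_1)=\tilde\alpha y$, where $\tilde\alpha$ is random, $|\tilde\alpha|<A$, and $\tilde\alpha=0$ when $y=0$. At $b=0$ put $\lambda^\pm=(A\pm\tilde\alpha)/(2A)>0$. Then

$$
z=\lambda^-t^++\lambda^+t^-=x-\tilde\alpha y=e_1-e_0,
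$$

which is still fixed by the swap. So Lemma A.1 and the proof of Theorem 1(i) apply at $b=0$ and give $m(0)=\mathbb E(\xi y)$.

As in Step 1 of Section A.3, $\xi x\ge0$. Both $\lambda^\pm$ are positive, so the argument of Step 3 gives $\xi x>0$ whenever $S^+(0)$ or $S^-(0)$ lies outside $I_0$. Hence $\kappa_0>0$, $\Omega_0\ge0$ and $m(0)=\kappa_0\,\theta(\Omega_0)$. $\square$

### A.7 Proof of Theorem 4

(i) By (A.2), $\widehat m(b)=n^{-1}\sum_ig_i(b)$ is nonincreasing and continuously differentiable. For small $\varepsilon>0$, the law of large numbers gives $\widehat m(\beta-\varepsilon)>0>\widehat m(\beta+\varepsilon)$ with probability tending to one. On this event $\widehat m(\widehat\beta)=0$ and $|\widehat\beta-\beta|<\varepsilon$.

The derivative $g'$ is continuous in $b$ and has an integrable envelope, so $\widehat m'\to m'$ uniformly in probability. The mean value theorem gives

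$$
\sqrt n(\widehat\beta-\beta)=-\frac{\sqrt n\,\widehat m(\beta)}{m'(\beta)+o_{\mathbb P}(1)}.
$$

The variable $g(\beta)$ has mean zero. It has finite variance because it grows at most quadratically in the observables. The central limit theorem completes the proof.

(ii) Let $\zeta_i=g_i(\beta)/\|g(\beta)\|$, so that $\mathbb E|\zeta_i|^3=o(\sqrt n)$. Lyapunov's theorem gives $n^{-1/2}\sum_i\zeta_i\xrightarrow{d}\mathcal N(0,1)$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iR_i|^r\le2\sum_i\mathbb E|R_i|^r$ for independent mean-zero $R_i$ and $1\le r\le2$. With $R_i=\zeta_i^2-1$ and $r=3/2$, it yields

$$
\mathbb E\Big|n^{-1}\sum_i\zeta_i^2-1\Big|^{3/2}=O\big(n^{-1/2}\,\mathbb E|\zeta_1|^3\big)\to0 .
$$

The claim follows from Slutsky's theorem. $\square$

### A.8 Proof of Proposition 3

Fix $|b|\le L$. Let $T$ be either of $T^\pm$, and let $t$ have the sign of $x$ with $|t|\ge\gamma|x|$.

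If $x\,\psi(T+t)<0$, then $|t|+|\psi(T+t)|=(|T|-2c)_+$. The product of two nonnegative numbers is at most a quarter of the square of their sum, so

$$
\big(x\,\psi(T+t)\big)_-\le\frac{(|T|-2c)_+^2}{4\gamma}.
$$

Now $T$ is a linear combination of two variables distributed as $X_0^+$ and $X_0^-$, with positive coefficients that add up to two. Minkowski's inequality gives $\|(|T|-2c)_+\|\le2\sqrt{\eta(c)}$ and $\|T\|\le\gamma\bar\sigma/4$. Averaging as in (2.4), we obtain $\mathbb E(\xi x)_-\le\eta(c)/\gamma$.

Since $|\psi(s)-s|\le2c$, we also have $x\,\psi(T+t)\ge\gamma x^2-|x|(|T|+2c)$. Moreover $\|x\|\ge\|D_1\|-\|D_*\|=\bar\sigma$. Averaging again and applying the Cauchy–Schwarz inequality,

$$
\kappa_b\ge\|x\|\big(\gamma\|x\|-\gamma\bar\sigma/4-2c\big)\ge\gamma\bar\sigma^2/2 .
$$

Thus $N_b\le2\eta(c)/(\gamma^2\bar\sigma^2)$ for every $|b|\le L$, and Theorem 1(ii) gives the result. $\square$
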